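# Locally interacting Feynman–Kac particle models and the dimension-free cost of rare event simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Feynman–Kac particle model in which each particle competes only with its neighbours. Under a local regularity condition, which replaces mixing, its relative variance grows linearly in time and its mean population size is controlled by a diversity index of the limiting measures. We apply it to $n$-step Markov chains with steps of order $1/n$ in a separable Banach space. The increments are assumed uniformly Lipschitz in the state, with a sub-Gaussian envelope. The model uses a simulator of the transitions and no importance function. It estimates $\mathbb E(e^{-ng})$ with bounded relative variance, for bounded Lipschitz path functionals $g$, using $\exp(O(n^{1/q}))$ transitions on average when the space has type $q$. We also prove lower bounds valid for all algorithms. The worst-case cost of this problem is $\exp(\Theta(\sqrt n))$ in every infinite-dimensional space of type 2, and $\exp(\Theta(\sqrt{n\log d}))$ in $\mathbb R^d$ with the maximum norm when $n\le d\le e^n$. In infinite dimension it is subexponential if and only if the space has some type $q>1$. In such spaces, under a large deviation principle, a single model-independent tuning is logarithmically efficient for every continuity set with finite positive rate.

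*MSC:* Primary 65C35; 65C05; secondary 60F10; 46B09

*Keywords:* Interacting particle systems; Feynman–Kac semigroups; Nonasymptotic estimates; Rare events; Decoupling; Type of a Banach space

## 1. Introduction

Interacting particle methods estimate a small probability by duplicating promising trajectories and discarding the others. Cérou, Del Moral and Guyader [6] proved that, under a mixing condition, $N$ particles run for $n$ steps give a relative variance of order $n/N$. They deduced a logarithmic efficiency result for rare events. That deduction supposes that a good importance function is available, and they stress that constructing one is difficult.

For a process with noise of variance $1/n$, the conditional probability of a rare event varies by factors $e^{cn}$ across the state space, and the importance function has to predict these variations. Its design amounts to finding a suitable subsolution of a Hamilton–Jacobi equation [9]. This is seldom possible when the dimension is large or the dynamics is given only as a simulator.

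We ask what can be achieved with no importance function and no bound on the dimension. Our starting point is the coalescent formula of [6, Lemma 3.2]. There the second moment is carried by two lineages, and with probability $1/N$ per step one of them is moved onto the other, however far apart they are. The mixing condition pays for this move. We use a selection rule for which the coalescence weight is $e^{-\rho(x,x')}/N$, where $\rho$ is a metric. The move is then harmless for every function whose logarithm is 1-Lipschitz for $\rho$.

In exchange, the population is multiplied by a diversity index $D$. Our main estimate says that, for Lipschitz small noise chains, $\log D$ is at most of the order of the fluctuations of an $n$-step random walk with unit steps. In a Hilbert space of any dimension this order is $\sqrt n$, whereas crude Monte Carlo may need $e^{cn}$ samples. We also show that no algorithm improves on $\sqrt n$ in the worst case.

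The model and the results are presented in Section 1.1, and Section 1.2 discusses examples and earlier work. Sections 2 and 3 bound the variance and the population size for general Feynman–Kac models. Sections 4 and 5 deal with small noise chains. Section 6 contains the lower bounds, and Section 7 treats rare event probabilities.

We write $\nu(f)=\int f\,d\nu$, and we use the usual notation $\nu M$ and $M(f)$ for a kernel $M$. All spaces are standard Borel and all functions are measurable. The relative entropy is denoted by $H(\pi|P)$. For bounded $V$ it satisfies
$$\log P(e^{V})\ge \pi(V)-H(\pi|P).\tag{1.1}$$

A Banach space $(B,|\cdot|)$ has *type* $q\in[1,2]$ with constant $T$ if $\mathbb E|\sum\zeta_k|^q\le T^q\sum\mathbb E|\zeta_k|^q$ for all finite families of independent symmetric random vectors. Every space has type 1, and $q_B$ denotes the supremum of the types of $B$. The space has *martingale type 2* with constant $T$ if the inequality holds with $q=2$ for all martingale differences. This is true with $T=1$ in a Hilbert space and with $T=\sqrt{r-1}$ in $L^r$, $2\le r<\infty$ [20]. Taking $r=\log d$ gives $T=e\sqrt{\log d}$ for $\ell_\infty^d$, $d\ge8$, the space $\mathbb R^d$ with the maximum norm.

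### 1.1. The particle model and the main statements

Let $(X_p)_{0\le p\le n}$ be a Markov chain with state spaces $E_p$, transitions $M_p$ and a fixed starting point $x_0$. Given potentials $G_p:E_p\to[0,1]$, set
$$\gamma_p(f)=\mathbb E\Big[f(X_p)\prod_{k=1}^pG_k(X_k)\Big],\qquad \eta_p=\gamma_p/\gamma_p(1),$$
and assume $\gamma_n(1)>0$. These are the updated measures of [6]. Put $Q_p(x,dy)=M_p(x,dy)G_p(y)$ and $Q_{p,r}=Q_{p+1}\cdots Q_r$, so that $\gamma_r=\gamma_pQ_{p,r}$.

Each $E_p$ carries a pseudometric $\rho_p$, bounded by a constant $\Delta$. Let $K_p=e^{-\rho_p}$. For a finite measure $\nu$ on $E_p$, define
$$\nu K_p(x)=\int\nu(dx')K_p(x',x),\qquad D_p(\nu)=\int\frac{\nu(dx)}{\nu K_p(x)},$$
with $D_p(0)=0$. We call $D_p(\nu)$ the *diversity* of $\nu$. It is unchanged when $\nu$ is multiplied by a positive constant.

**Definition 1.1.** Fix a real number $N>0$ and put $\gamma_0^N=\delta_{x_0}$. Given $\gamma_p^N=\sum_iw_i\delta_{x^i}$, each particle $i$ independently produces a Poisson number of offspring with mean
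$$Nw_i/\gamma_p^NK_p(x^i).$$
Each offspring moves independently to a point $y$ drawn from $M_{p+1}(x^i,\cdot)$, and receives the weight $N^{-1}\gamma_p^NK_p(x^i)\,G_{p+1}(y)$. The offspring with positive weight form $\gamma_{p+1}^N$. The *cost* $\mathcal C_n$ is the total number of transitions simulated up to time $n$.

Let $\mathcal L_p$ be the set of positive functions on $E_p$ such that $f(x)\le e^{\rho_p(x,x')}f(x')$ for all $x,x'$. These functions are bounded above and away from zero.

*Condition (Reg).* There are constants $a,b,\delta\ge1$ with the following properties. First, $G_p(x)\le\delta G_p(x')$ whenever $G_p(x')>0$. Second, for $r\le n$ and $f\in\mathcal L_r$, the functions $h_p=Q_{p,r}(f)$ satisfy
$$h_p(x)\le a\,e^{\rho_p(x,x')}h_p(x')\quad(p\le r),\qquad M_{p+1}\big((G_{p+1}h_{p+1})^2\big)\le b\,h_p^2\quad(p<r).\tag{1.2}$$

**Theorem 1.2.** *Assume (Reg) and put $\kappa=ab$.*

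*(i) If $f\in\mathcal L_n$ and $|\varphi|\le f$, then $\mathbb E\gamma_n^N(\varphi)=\gamma_n(\varphi)$ and*
$$\operatorname{Var}\gamma_n^N(\varphi)\le\gamma_n(f)^2\big[(1+\kappa/N)^n-1\big].$$

*(ii) If $N\ge48\kappa\,(2+\Delta+\log(\kappa\delta))$, then*
$$\mathbb E\,\mathcal C_n\le N\sum_{p=0}^{n-1}(1+3\kappa/N)^p\,D_p(\eta_p).$$

For $\rho_p=0$ the model is the simple genetic algorithm with a Poisson number of particles, and $D_p(\eta_p)=1$. In that case the mixing condition (1.7) of [6] implies (Reg), by [6, Lemma 4.1], and we recover a linear variance bound of the kind proved there.

We now turn to small noise chains. Let $B$ be a separable Banach space and let $S$ be a linear operator on $B$ with $\|S\|\le1$. The main case is $S=\mathrm{Id}$. Starting from a fixed $z_0$, consider
$$Z_{k+1}=S\Big(Z_k+\frac1nF_k(Z_k,U_k)\Big),\qquad 0\le k<n,\tag{1.3}$$
where the law of $U_k$ given the past is $\mu_k(Z_k,\cdot)$.

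*Condition (SN).* There are constants $L,\sigma\ge1$ and functions $\beta_k$ such that, for all $k,z,z',u$,
$$|F_k(z,u)-F_k(z',u)|\le L|z-z'|,\qquad \mu_k(z,du)\le e^{L(1\wedge|z-z'|)}\mu_k(z',du),$$
$$|F_k(z,u)|\le\beta_k(u),\qquad\int\mu_k(z,du)\,e^{\beta_k(u)^2/\sigma^2}\le2.$$

No ellipticity or mixing is required. We apply Definition 1.1 to the paths $X_p=(Z_0,\dots,Z_p)$, with $G_p=1$, so that $\gamma_p=\eta_p$ is the law of $X_p$. On $E_p=B^{p+1}$ we use the norm $\|x\|=\max_k|z_k|$. For a parameter $\lambda\ge1$, set
$$\rho_p(x,x')=n\min\big(\lambda,\ \lambda_p\|x-x'\|\big),\qquad\lambda_p=\lambda(1+2L/n)^{n-p},\tag{1.4}$$
and
$$\lambda_*=\lambda e^{2L},\qquad\kappa=e^{(1+\sigma\lambda_*)^2},\qquad\Gamma=1+\sum_{m=1}^{n-1}\|S^{m+1}-S^m\|.$$
The resulting algorithm samples transitions and measures distances between paths. It sees neither the noise variables nor the functional to be estimated.

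**Theorem 1.3.** *Assume (SN), let $0<\varepsilon\le1$, and run the model with the metrics (1.4) and $N=144\kappa^2n/\varepsilon^2$. Let $g:E_n\to[0,\lambda]$ be $\lambda$-Lipschitz and let $|\varphi|\le e^{-ng}$. Then $\gamma_n^N(\varphi)$ is an unbiased estimator of $\mathbb E\varphi(X_n)$, and*
$$\operatorname{Var}\gamma_n^N(\varphi)\le\varepsilon^2\big(\mathbb Ee^{-ng(X_n)}\big)^2.\tag{1.5}$$
*Moreover $\mathbb E\,\mathcal C_n\le288\kappa^2n^2\varepsilon^{-2}e^{R_n}$, where one may take*

*(a) $R_n=\kappa^4\,T\,n^{1/q}$, if $S=\mathrm{Id}$ and $B$ has type $q$ with constant $T$;*

*(b) $R_n=12e^L\sigma^2\lambda_*^2\,\Gamma\,T\sqrt n$, if $B$ has martingale type 2 with constant $T$.*

To discuss optimality, consider the chains (1.3) with $S=\mathrm{Id}$ and $z_0=0$ that satisfy (SN) with $L=1$ and $\sigma=3$. An *algorithm* is given a 1-Lipschitz function $g:E_n\to[0,1]$. It adaptively chooses arbitrary pairs $(k,z)$, and each such call returns a fresh sample of the transition from $z$ at time $k$. It may use randomization and unlimited computation. For every such chain and every $g$, it must return $\mathbb Ee^{-ng(X_n)}$ within relative error $1/2$ with probability at least $3/4$. Let $\mathfrak c_n(B)$ be the infimum, over these algorithms, of the worst-case expected number of calls.

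**Theorem 1.4.** *There are universal constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$.*

*(i) If $B$ is separable, infinite-dimensional and of type $q$ with constant $T$, then*
$$c\,n^{q_B/(3q_B-2)}\le\log\mathfrak c_n(B)\le C\,T\,n^{1/q}.$$
*In particular, $\log\mathfrak c_n(B)$ has exact order $\sqrt n$ when $B$ has type 2, and it is $o(n)$ if and only if $q_B>1$.*

*(ii) If $n\le d\le e^n$, then $c\sqrt{n\log d}\le\log\mathfrak c_n(\ell_\infty^d)\le C\sqrt{n\log d}$.*

For $1<q_B<2$ the two exponents in (i) differ, and we do not determine the exact one.

### 1.2. Examples and earlier work

Condition (SN) holds for recursions with bounded, uniformly Lipschitz increments. It also holds for walks with finitely many jumps whose probabilities are Lipschitz in the state and bounded away from zero. Here are two examples with Gaussian noise, for fixed $\lambda$ and $\varepsilon$.

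*Large networks.* Take the Euler scheme with step $1/n$ for $dZ=v(Z)\,dt+n^{-1/2}dW$ in $\ell_\infty^d$, where $W$ has $d$ independent standard coordinates. Suppose that $v$ is bounded and Lipschitz in the maximum norm, uniformly in $d$. Then $\sigma^2=O(\log d)$, and Theorem 1.3(b) gives the cost $\exp(O(\sqrt n\,(\log d)^{3/2}))$.

*Parabolic equations.* Take the exponential Euler scheme with step $1/n$ for $dZ=(AZ+v(Z))\,dt+n^{-1/2}dW$ in a Hilbert space. Suppose that $A$ is self-adjoint and nonpositive, $v$ is bounded and Lipschitz, and $W$ has trace class covariance. Here $S=e^{A/n}$. Since $s^m(1-s)\le1/(m+1)$ on $[0,1]$, we have $\Gamma\le1+\log n$, and the cost is $\exp(O(\sqrt n\log n))$.

Gaussian noise with a state-dependent coefficient is not covered, because $L$ may not depend on $u$. The constants in Theorem 1.3 are large, so the theorem is mainly a statement about growth in $n$ and in the dimension. Our cost counts transitions. The number of distance evaluations is at most quadratic in it.

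The variance bound of [6] has been extended to noncompact spaces under drift conditions [25] and complemented by a lognormal limit theorem [4]. Both works concern global selection. Efficiency results for small noise processes rely on an importance function or a change of measure adapted to the problem: see [5, 9] for splitting, [7] for adaptive multilevel splitting, and [22] for linear stochastic partial differential equations. The black-box samplers of [11] exploit a scaling structure of the input and the loss. I know of no earlier dimension-free subexponential bound for nonlinear chains that uses only simulated transitions.

Local selection itself is an old idea. With $K_p$ replaced by the indicator of a common bin, Definition 1.1 is a Poisson version of the weighted ensemble method of Huber and Kim [14], whose asymptotic variance is studied in [2, 24]. We have $1/\nu K_p(x)=\sup_{f\in\mathcal L_p}f(x)/\nu(f)$, so the selection rule is an instance of the sensitivity sampling of Langberg and Schulman [15]. For the same reason $D_p$ is a Shtarkov sum [23]. It is also the diversity of order zero of Leinster and Cobbold [17].

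The bounds of Section 5 are related to the estimates of Gaussian Shtarkov sums by widths in [19], and to the mean-field approximations of [3, 12]. Tangent sequences come from decoupling theory [8] and are used for sequential complexities in [21]. The comparison of adapted variables of bounded density with independent ones appears in [13].

## 2. Local coalescence and variance estimates

Let $\mathcal F_p$ be the history of the particle system up to time $p$. Given $\mathcal F_p$, and with $\nu=\gamma_p^N$, the pairs (position of the parent, position of the offspring) form a Poisson process $\Pi$. Its intensity and the next measure are
$$\frac{N\,\nu(dx)}{\nu K_p(x)}M_{p+1}(x,dy),\qquad\gamma_{p+1}^N=\frac1N\sum_{(x,y)\in\Pi}\nu K_p(x)\,G_{p+1}(y)\,\delta_y.\tag{2.1}$$
The formulae for the mean and variance of a Poisson sum give the following counterpart of [6, Lemma 3.2].

**Lemma 2.1.** *For bounded $\varphi$, we have $\mathbb E[\gamma_{p+1}^N(\varphi)|\mathcal F_p]=\gamma_p^NQ_{p+1}(\varphi)$ and*
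$$\operatorname{Var}\big[\gamma_{p+1}^N(\varphi)\,\big|\,\mathcal F_p\big]=\frac1N\iint\gamma_p^N(dx)\gamma_p^N(dx')\,K_p(x,x')\,M_{p+1}\big((G_{p+1}\varphi)^2\big)(x).$$

For the functions $h_p$ of (Reg), the inequalities (1.2) give
$$K_p(x,x')\,M_{p+1}\big((G_{p+1}h_{p+1})^2\big)(x)\le\kappa\,h_p(x)h_p(x').$$
Consequently, whatever the current configuration,
$$|\varphi|\le h_{p+1}\quad\Longrightarrow\quad\operatorname{Var}\big[\gamma_{p+1}^N(\varphi)\,\big|\,\mathcal F_p\big]\le\frac\kappa N\,\gamma_p^N(h_p)^2.\tag{2.2}$$

**Proof of Theorem 1.2(i).** Put $h_p=Q_{p,n}(f)$ and $\varphi_p=Q_{p,n}(\varphi)$, so that $|\varphi_p|\le h_p$. By Lemma 2.1, $\gamma_p^N(h_p)$ and $\gamma_p^N(\varphi_p)$ are martingales, started at $\gamma_n(f)$ and $\gamma_n(\varphi)$. This proves unbiasedness. Applying (2.2) to the first martingale gives $\mathbb E[\gamma_p^N(h_p)^2]\le(1+\kappa/N)^p\gamma_n(f)^2$. Applying it to the second gives
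$$\operatorname{Var}\gamma_n^N(\varphi)\le\frac\kappa N\sum_{p<n}(1+\kappa/N)^p\,\gamma_n(f)^2,$$
which is the stated bound. ∎

## 3. The size of the population

The mean number of offspring of generation $p$ is $N\,\mathbb ED_p(\gamma_p^N)$. Unbiasedness does not bound this quantity, because a region whose mass is underestimated may receive too many particles. We need negative moments of the local mass around a particle. To obtain them we freeze one lineage, as in conditional sequential Monte Carlo [1].

For a path $\mathbf x=(x_0,\dots,x_p)$, define measures $\tilde\gamma_k$ under a probability $\mathbb P^{\mathbf x}$ as follows. Start from $\tilde\gamma_0=\delta_{x_0}$. To obtain $\tilde\gamma_{k+1}$, perform the step (2.1) from $\tilde\gamma_k$ and add the atom
$$N^{-1}\tilde\gamma_kK_k(x_k)\,G_{k+1}(x_{k+1})\,\delta_{x_{k+1}}.\tag{3.1}$$

**Lemma 3.1.** *For every nonnegative function $\Phi$,*
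$$\mathbb E\int\gamma_p^N(dx)\,\Phi(x,\gamma_p^N)=\int Q_1(x_0,dx_1)\cdots Q_p(x_{p-1},dx_p)\ \mathbb E^{\mathbf x}\Phi(x_p,\tilde\gamma_p).$$

**Proof.** For a Poisson process with intensity $\Lambda$, the Mecke formula [16, Theorem 4.1] states that $\mathbb E\sum_{\omega\in\Pi}\Psi(\omega,\Pi)=\int\Lambda(d\omega)\,\mathbb E\Psi(\omega,\Pi+\delta_\omega)$ for $\Psi\ge0$. By (2.1), conditionally on $\gamma_{p-1}^N=\nu$, the left side of the lemma is therefore
$$\int\nu(dx)\int Q_p(x,dy)\ \mathbb E\Big[\Phi\big(y,\ \gamma_p^N+N^{-1}\nu K_{p-1}(x)G_p(y)\delta_y\big)\,\Big|\,\gamma_{p-1}^N=\nu\Big].$$
This has the form $\int\nu(dx)\Phi'(x,\nu)$, and the claim follows by induction on $p$. ∎

**Proof of Theorem 1.2(ii).** Fix $p$ and a path $\mathbf x$ along which all potentials are positive. The function $K_p(\cdot,x_p)$ belongs to $\mathcal L_p$, by the triangle inequality. Put
$$h_k=Q_{k,p}\big(K_p(\cdot,x_p)\big),\qquad Y_k=\tilde\gamma_k(h_k).$$
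Then $Y_0=\gamma_pK_p(x_p)>0$ and $Y_p=\tilde\gamma_pK_p(x_p)$. No $h_k$ vanishes identically, so each is everywhere positive by (1.2). The atoms (3.1) then ensure $Y_k>0$.

Condition on the past up to time $k$, and write $Y_{k+1}/Y_k=V+s$, where $V$ comes from the Poisson step and $s$ from the added atom. By (Reg) and $\rho_k\le\Delta$,
$$Y_k\le ae^{2\Delta}h_k(x_k)\,\tilde\gamma_kK_k(x_k),\qquad h_k(x_k)\le a\delta e^\Delta\,G_{k+1}(x_{k+1})h_{k+1}(x_{k+1}).$$
Hence $1/s\le Na^2\delta e^{3\Delta}$.

Put $t=N/\kappa$. The variable $V$ is a Poisson sum of nonnegative terms with mean 1, and its variance is at most $1/t$ by (2.2). Its Laplace transform thus satisfies $\mathbb Ee^{-\theta V}\le\exp(-\theta+\theta^2/(2t))$ for $\theta\ge0$. Taking $\theta=t/2$ gives $\mathbb P(V<1/2)\le e^{-t/8}$.

The polynomial $1-(v-1)+2(v-1)^2$ is positive everywhere, and it is at least $1/v$ for $v\ge1/2$. Therefore
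$$\mathbb E\frac1{V+s}\le1+\frac2t+t\,(\kappa\delta)^3e^{3\Delta}e^{-t/8}\le1+\frac3t.$$
The last step uses $t^2\le e^{5+t/16}$ and the hypothesis $t/16\ge6+3\Delta+3\log(\kappa\delta)$.

Iterating over $k$ gives $\mathbb E^{\mathbf x}(1/Y_p)\le(1+3\kappa/N)^p/\gamma_pK_p(x_p)$. Lemma 3.1 with $\Phi(x,\nu)=1/\nu K_p(x)$ now yields
$$\mathbb ED_p(\gamma_p^N)\le(1+3\kappa/N)^pD_p(\eta_p).$$
It remains to multiply by $N$ and sum over $p<n$. ∎

## 4. Regularity of small noise semigroups

In this section and the next we assume (SN) and use the metrics (1.4). Note that $1\le\lambda_p\le\lambda_*$, that $\lambda_*\ge7$ and that $Le^L\le\lambda_*$. For a path $x\in E_p$ ending at $z$, write
$$x\oplus u=\big(x,\ S(z+F_p(z,u)/n)\big).$$
Jensen's inequality and the bound $2\lambda_*\beta\le\beta^2/\sigma^2+\sigma^2\lambda_*^2$ give
$$\int\beta_p\,d\mu_p(z,\cdot)\le\sigma,\qquad e^{2\sigma\lambda_*}\int e^{2\lambda_*\beta_p}\,d\mu_p(z,\cdot)\le\kappa.\tag{4.1}$$

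**Lemma 4.1.** *If $h\in\mathcal L_{p+1}$, then $M_{p+1}(h)\in\mathcal L_p$ and*
$$h(x\oplus u)\le e^{\lambda_*(\sigma+\beta_p(u))}\,M_{p+1}(h)(x).\tag{4.2}$$
*In particular, (Reg) holds with $a=\delta=1$, $b=\kappa$ and $\Delta=\lambda n$.*

**Proof.** We have $\|x\oplus u-x'\oplus u\|\le(1+L/n)\|x-x'\|$. Comparing the laws of the noise as well, we obtain
$$\log\frac{M_{p+1}(h)(x)}{M_{p+1}(h)(x')}\le\big(n\lambda_{p+1}(1+L/n)+L\big)\|x-x'\|\le n\lambda_p\|x-x'\|.$$
The left side is also at most $\lambda n$, because $\sup h\le e^{\lambda n}\inf h$. Thus $M_{p+1}(h)\in\mathcal L_p$.

Let $x^\circ=(x,Sz)$. Then $\rho_{p+1}(x\oplus u,x^\circ)\le\lambda_*\beta_p(u)$, so that $|\log h(x\oplus u)-\log h(x^\circ)|\le\lambda_*\beta_p(u)$. By Jensen's inequality and (4.1), $M_{p+1}(h)(x)\ge e^{-\sigma\lambda_*}h(x^\circ)$. This proves (4.2). Squaring (4.2) and using (4.1) gives $M_{p+1}(h^2)\le\kappa\,M_{p+1}(h)^2$. ∎

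## 5. Nonasymptotic diversity estimates

Fix $p\le n$. The diversity $D_p(\eta_p)$ is the mean of $f=1/\eta_pK_p$ under $\eta_p$. This function belongs to $\mathcal L_p$, so the previous section applies to the chain tilted by it. Put $h_k=Q_{k,p}(f)$ and, for $x\in E_k$ ending at $z$,
$$\pi_k(x,du)=\frac{h_{k+1}(x\oplus u)}{h_k(x)}\,\mu_k(z,du).$$

We construct two paths $X$ and $X'$ from $z_0$, under a probability $\widetilde{\mathbb P}$. Let $\mathcal G_k$ be generated by $(U_j,U_j')_{j<k}$. Given $\mathcal G_k$, draw $U_k$ and $U_k'$ independently from the same law $\pi_k(X_k,\cdot)$, and set
$$X_{k+1}=X_k\oplus U_k,\qquad X'_{k+1}=X_k'\oplus U_k'.$$
Thus $U'$ is a decoupled tangent sequence of $U$: given the whole sequence $U$, the variables $U_k'$ are independent, with laws $\pi_k(X_k,\cdot)$. Write $Z_k$ and $Z_k'$ for the endpoints of $X_k$ and $X_k'$, and define the martingale
$$W_k=\sum_{j<k}\big[F_j(Z_j,U_j)-F_j(Z_j,U_j')\big].$$

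The next proposition is the central step. Each of the two paths may have an entropy cost of order $n$. In the proof these costs cancel, and only the fluctuation between the paths remains.

**Proposition 5.1.** *We have*
$$\log D_p(\eta_p)\le2\lambda_*\,n\,\widetilde{\mathbb E}\|X_p-X_p'\|\le2\lambda_*e^L\,\Gamma\ \widetilde{\mathbb E}\max_{k\le p}|W_k|.$$

**Proof.** Put $H_k=H\big(\pi_k(X_k,\cdot)\,|\,\mu_k(Z_k,\cdot)\big)$. This is the conditional mean of $\log h_{k+1}(X_{k+1})-\log h_k(X_k)$ given $\mathcal G_k$. These logarithms are bounded and $h_0(z_0)=D_p(\eta_p)$. Summing over $k$, we get
$$\log D_p(\eta_p)=\widetilde{\mathbb E}\Big[\log f(X_p)-\sum_{k<p}H_k\Big].\tag{5.1}$$

Now fix $U$. Let $\pi=\bigotimes_{k<p}\pi_k(X_k,\cdot)$ be the conditional law of $U'$, and let $P$ be the law of the first $p$ noise variables in the original model (1.3). By the chain rule for entropy and (SN),
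$$H(\pi|P)=\sum_{k<p}\mathbb E_\pi H\big(\pi_k(X_k,\cdot)\,|\,\mu_k(Z_k',\cdot)\big)\le\sum_{k<p}H_k+Ln\,\mathbb E_\pi\|X_p-X_p'\|.$$
When $U'$ has law $P$, the path $X_p'$ has law $\eta_p$. Hence (1.1) gives
$$\log f(X_p)=-\log\mathbb E_Pe^{-\rho_p(X_p,X_p')}\le\sum_{k<p}H_k+(\lambda_*+L)\,n\,\mathbb E_\pi\|X_p-X_p'\|.$$
Inserting this in (5.1) proves the first inequality.

For the second, put $y_k=n(Z_k-Z_k')$. Then
$$y_k=\sum_{j<k}S^{k-j}(W_{j+1}-W_j)+\sum_{j<k}S^{k-j}\big[F_j(Z_j,U_j')-F_j(Z_j',U_j')\big].$$
By summation by parts, the first sum has norm at most $\Gamma\max_{j\le p}|W_j|$. The second has norm at most $(L/n)\sum_{j<k}|y_j|$. The discrete Gronwall inequality concludes the proof. ∎

In a space of martingale type 2, Doob's inequality now suffices. Ordinary type only concerns independent summands, so case (a) needs two more steps. The first removes the dependence created by the tilt.

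By (4.2) and (SN), the law $\pi_k(x,\cdot)$ is dominated for every $x$ by the deterministic measure
$$\bar\pi_k(du)=e^{L+\lambda_*(\sigma+\beta_k(u))}\mu_k(z_0,du).$$
Since $L\le\sigma\lambda_*$ and $(1+\beta)^2\le e^{\lambda_*\beta}$, (4.1) gives
$$\bar\pi_k\big((1+\beta_k)^2\big)\le\kappa.\tag{5.2}$$

**Lemma 5.2.** *Suppose that $B$ has type $q$ with constant $T$, and let $i<j\le p$. For $i\le k<j$, let $\varphi_k$ be a $\mathcal G_i$-measurable random function with values in $B$. Assume that $|\varphi_k(u)|\le A(1+\beta_k(u))$, where $A$ is $\mathcal G_i$-measurable. Then*
$$\widetilde{\mathbb E}\Big[\max_{i\le l<j}\Big|\sum_{k=i}^l\big(\varphi_k(U_k)-\varphi_k(U_k')\big)\Big|\ \Big|\ \mathcal G_i\Big]\le4\kappa^2\,T\,A\,(j-i)^{1/q}.$$

**Proof.** We work conditionally on $\mathcal G_i$ and write $d_k=\varphi_k(U_k)-\varphi_k(U_k')$. Let $c_k\in[1,\kappa]$ be the mass of $\bar\pi_k$. Take independent variables $\bar U_k,\bar U_k'$ with law $\bar\pi_k/c_k$, and set
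$$\zeta_k=c_k^2\big(\varphi_k(\bar U_k)-\varphi_k(\bar U_k')\big).$$
The vectors $\zeta_k$ are independent and symmetric. By (5.2), $(\mathbb E|\zeta_k|^2)^{1/2}\le2\kappa^2A$.

Let $\psi$ be convex and Lipschitz on $B$, and put $\psi_0(y)=\frac12(\psi(y)+\psi(-y))-\psi(0)$. The function $\psi_0$ is convex, nonnegative and zero at the origin, so $c\,\psi_0(y)\le\psi_0(cy)$ for $c\ge1$. Given $\mathcal G_k$, the vector $d_k$ is symmetric and the law of $(U_k,U_k')$ is dominated by $\bar\pi_k\otimes\bar\pi_k$. Hence
$$\widetilde{\mathbb E}[\psi(d_k)|\mathcal G_k]-\psi(0)=\widetilde{\mathbb E}[\psi_0(d_k)|\mathcal G_k]\le c_k^2\,\mathbb E\psi_0(\zeta_k/c_k^2)\le\mathbb E\psi(\zeta_k)-\psi(0).\tag{5.3}$$

Let $\Psi(y_i,\dots,y_{j-1})=\max_l|y_i+\dots+y_l|$, and define
$$\Psi_k(y_i,\dots,y_{k-1})=\mathbb E\,\Psi(y_i,\dots,y_{k-1},\zeta_k,\dots,\zeta_{j-1}),\qquad i\le k\le j.$$
These functions are convex and Lipschitz. By (5.3), the sequence $\Psi_k(d_i,\dots,d_{k-1})$ is a supermartingale. The expectation in the lemma is therefore at most $\mathbb E\Psi(\zeta_i,\dots,\zeta_{j-1})$. By Lévy's inequality this is at most $2\,\mathbb E|\sum\zeta_k|$, and the type inequality finishes the proof. ∎

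The second step freezes the state on dyadic blocks, as in the construction of the Young integral.

**Lemma 5.3.** *If $S=\mathrm{Id}$ and $B$ has type $q$ with constant $T$, then*
$$\widetilde{\mathbb E}\max_{k\le p}|W_k|\le36L\kappa^3\,T\,n^{1/q}.$$

**Proof.** Let $J$ be the least integer with $2^J\ge n$, and put $k_m=2^m\lfloor k/2^m\rfloor$. For $k<p$,
$$F_k(Z_k,u)=F_k(z_0,u)+\sum_{m=0}^{J-1}\big[F_k(Z_{k_m},u)-F_k(Z_{k_{m+1}},u)\big].$$
This splits $W$ into $J+1$ sums. By Lemma 5.2 with $A=1$, the first contributes at most $4\kappa^2Tn^{1/q}$ to the expected maximum.

Fix $m$ and cut $[0,p)$ at the multiples of $2^m$. There are at most $2n/2^m$ blocks. On the block starting at $i$ we have $k_m=i$, and $k_{m+1}$ takes a constant value $i'\in\{i,i-2^m\}$. Lemma 5.2 applies on this block with $A=L|Z_i-Z_{i'}|$. Since $S=\mathrm{Id}$, (5.2) gives $\widetilde{\mathbb E}A\le L\kappa2^m/n$.

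Adding the maxima over the blocks, level $m$ contributes at most
$$\frac{2n}{2^m}\cdot4\kappa^2T\,2^{m/q}\cdot\frac{L\kappa2^m}n=8L\kappa^3T\,2^{m/q}.$$
Finally, $\sum_{m<J}2^{m/q}\le4n^{1/q}$. ∎

**Proof of Theorem 1.3.** The function $e^{-ng}$ belongs to $\mathcal L_n$, and $(1+\kappa/N)^n-1\le\varepsilon^2$. So Lemma 4.1 and Theorem 1.2(i) give unbiasedness and (1.5).

Since $2+\lambda n+\log\kappa\le3\kappa n$, Theorem 1.2(ii) applies. As $(1+3\kappa/N)^n\le2$, it gives $\mathbb E\,\mathcal C_n\le2nN\max_pD_p(\eta_p)$. It remains to check that $\log D_p(\eta_p)\le R_n$.

In case (a) we have $\Gamma=1$. Proposition 5.1 and Lemma 5.3 give
$$\log D_p(\eta_p)\le72\lambda_*Le^L\kappa^3Tn^{1/q}\le72\lambda_*^2\kappa^3Tn^{1/q}\le\kappa^4Tn^{1/q}.$$

In case (b), we use Jensen's inequality, (4.2) and $\lambda_*\beta\le\beta^2/(2\sigma^2)+\sigma^2\lambda_*^2/2$ to obtain
$$\int\frac{\beta_k^2}{2\sigma^2}\,d\pi_k(x,\cdot)\le\log\int e^{\beta_k^2/(2\sigma^2)}\,d\pi_k(x,\cdot)\le\log2+\sigma\lambda_*+\frac{\sigma^2\lambda_*^2}2\le\sigma^2\lambda_*^2.$$
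Thus $\widetilde{\mathbb E}|W_{k+1}-W_k|^2\le8\sigma^4\lambda_*^2$. Doob's inequality and martingale type 2 give $\widetilde{\mathbb E}\max_k|W_k|\le6\sigma^2\lambda_*T\sqrt n$. Proposition 5.1 then yields the stated value of $R_n$. ∎

## 6. Lower bounds for arbitrary algorithms

We follow the classical method of hiding a small perturbation in one of many disjoint regions. Here the perturbation is a drift. It must be large enough to repay the entropy cost of reaching the region where it acts.

Let $e_0\in B$ and $\ell\in B^*$ have norms at most 1, with $\ell(e_0)=1/2$. Define the seminorm $|z|'=\inf_{t\in\mathbb R}|z+te_0|$.

**Lemma 6.1.** *Let $48/n\le r\le1$. Let $\mu,\pi_1,\dots,\pi_J$ be probability measures on a finite subset of the unit ball of $\ker\ell$, and let $m_j$ be the mean of $\pi_j$. Suppose that, for all $j$ and all $i\ne j$,*
$$|m_i-m_j|'\ge4r,\qquad\mathbb E_{\pi_j^{\otimes n}}\Big|\sum_{k<n}(U_k-m_j)\Big|\le\frac{nr}2,\qquad H(\pi_j|\mu)\le\frac r{24}.\tag{6.1}$$
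*Then $\mathfrak c_n(B)\ge J/2$.*

**Proof.** We define $J+1$ chains, all driven by independent variables $U_k$ of law $\mu$. Chain $0$ has $F_k(z,u)=u$. Chain $j\ge1$ has
$$F_k(z,u)=u+\psi_{j,k}(z)\,e_0,\qquad\psi_{j,k}(z)=1_{\{k\ge n/2\}}\Big(r-\big|z-\tfrac knm_j\big|'\Big)_+.$$
They satisfy (SN) with $L=1$, $\beta_k=2$ and $\sigma=3$. By the first condition in (6.1), for each $(k,z)$ at most one of the numbers $\psi_{j,k}(z)$ is nonzero.

Take $g(x)=\min(1,(1-\ell(z_n))_+)$, and let $I_j$ be the value of $\mathbb Ee^{-ng(X_n)}$ for chain $j$. Then $I_0=e^{-n}$. Put $Y_k=n^{-1}\sum_{i<k}U_i$. In chain $j$, the difference $Z_k-Y_k$ is a multiple of $e_0$, so $\psi_{j,k}(Z_k)=\psi_{j,k}(Y_k)$. Since $0\le\ell(Z_n)\le1/2$, we get
$$I_j/I_0=\mathbb E\exp\Big(\frac12\sum_{k<n}\psi_{j,k}(Y_k)\Big).$$
Under $\pi_j^{\otimes n}$, the second condition in (6.1) and Jensen's inequality give $\mathbb E|Y_k-\frac knm_j|\le r/2$. Hence $\mathbb E\psi_{j,k}(Y_k)\ge r/2$ for $n/2\le k<n$, and there are at least $n/3$ such indices. By (1.1),
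$$\log(I_j/I_0)\ge\frac{nr}{12}-\frac{nr}{24}\ge2.$$
No number is therefore within relative error $1/2$ of both $I_0$ and $I_j$.

Run an algorithm on chains $0$ and $j$, with the same internal randomness and the same noise in successive calls. With probability at least $1/2$ both answers are correct, and thus different. They can differ only if the run on chain $0$ makes a call $(k,z)$ with $\psi_{j,k}(z)>0$. Each call has this property for at most one $j$. Summing over $j$, the run on chain $0$ makes at least $J/2$ calls on average. ∎

**Proof of Theorem 1.4.** The upper bounds follow from Theorem 1.3 with $\lambda=1$ and $\varepsilon=1/4$, and from Chebyshev's inequality. We use case (a) for (i) and case (b) for (ii).

*Lower bound in (i).* In this part write $q=q_B$. By the Maurey–Pisier theorem [18], $\ell_q$ is finitely representable in $B$. In particular, for every $d$ there are $e_0,\dots,e_d\in B$ such that
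$$\tfrac12\|t\|_q\le\Big|\sum_{i=0}^dt_ie_i\Big|\le\|t\|_q\qquad(t\in\mathbb R^{d+1}).$$
The Hahn–Banach theorem provides $\ell$ of norm at most 1 with $\ell(e_0)=1/2$ and $\ell(e_i)=0$ for $i\ge1$. Choose
$$d=\lfloor2^{-28}n^{q/(3q-2)}\rfloor,\qquad\theta=32\sqrt{d/n},\qquad r=2d^{1/q-1/2}/\sqrt n.$$
For $n$ above a universal threshold we have $d\ge1$, $\theta\le1$ and $48/n\le r\le1$.

Let $\mu$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. For $s\in\{-1,1\}^d$, put $\pi_s(\pm e_i)=(1\pm\theta s_i)/(2d)$, so that $m_s=(\theta/d)\sum_is_ie_i$. Restrict $s$ to a maximal set with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality this set has at least $e^{d/8}$ elements. For distinct $s,s'$ in it,
$$|m_s-m_{s'}|'\ge\frac\theta d\Big(\frac d4\Big)^{1/q}\ge4r.$$
Comparing the $\ell_q$ and $\ell_2$ norms gives $\mathbb E|\sum_k(U_k-m_s)|\le d^{1/q-1/2}\sqrt n=nr/2$. Finally $H(\pi_s|\mu)\le\theta^2\le r/24$, because $d^{3/2-1/q}\le2^{-14}\sqrt n$. Lemma 6.1 yields $\mathfrak c_n(B)\ge\frac12e^{d/8}$, as required.

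The exponent $q_B/(3q_B-2)$ equals $1/2$ when $q_B=2$ and $1$ when $q_B=1$. Together with the upper bound, this gives the two consequences stated in (i).

*Lower bound in (ii).* Let $e_0$ be the first basis vector and $\ell$ half the first coordinate. Put $r=\sqrt{8\log(2d)/n}$, and suppose first that $r\le1/384$. Let $s=\lfloor1/(384r)\rfloor$.

Under $\mu$, the first coordinate is zero and the others are independent fair signs. For a set $A$ of $s$ of these $d-1$ coordinates, obtain $\pi_A$ by changing the mean of each sign in $A$ to $4r$. Distinct means are at distance $4r$, and $H(\pi_A|\mu)\le16sr^2\le r/24$. Hoeffding's lemma gives
$$\mathbb E\Big|\sum_k(U_k-m_A)\Big|\le\sqrt{2n\log(2d)}=nr/2.$$
Since $s\le\sqrt n/2\le\sqrt d/2$, the number of sets $A$ is at least $((d-1)/s)^s\ge d^{s/2}$. As $s\ge1/(768r)$, Lemma 6.1 gives the stated bound for large $n$.

If $r>1/384$, carry out the same construction in the first $d'$ coordinates, where $d'$ is the largest dimension for which $r\le1/384$. For large $n$ we have $d'\ge n$, and $\log d'$ is of order $n$. The resulting bound on $\log\mathfrak c_n$ is of order $n$, and $n\ge\sqrt{n\log d}$. ∎

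## 7. Application to rare event probabilities

Inequality (1.5) applies to an indicator as soon as it is dominated by some $e^{-ng}$. We first consider threshold events. For instance, $\Phi(x)=\max_k\phi(z_k)$ describes the event that the chain reaches a level set of $\phi$ by time $n$. The chain may be degenerate and its tail probabilities may jump, so a small set of thresholds is excluded.

**Corollary 7.1.** *In the setting of Theorem 1.3, let $\Phi:E_n\to\mathbb R$ be 1-Lipschitz, let $P(t)=\mathbb P(\Phi(X_n)\ge t)$, and let $0<m\le\lambda$. There is a set of Lebesgue measure at most $10m/\lambda$ outside which every $t$ with $P(t)\ge e^{-mn}$ satisfies*
$$\mathbb E\bigg[\Big(\frac{\gamma_n^N(\Phi\ge t)}{P(t)}-1\Big)^2\bigg]\le9\varepsilon^2.$$

**Proof.** The function $I(t)=-n^{-1}\log P(t)$ is nonnegative and nondecreasing. Call $t$ bad if $I(t)\le m$ and $I(t)-I(t-s)>\lambda s/2$ for some $s>0$. Any disjoint family of the corresponding intervals $[t-s,t]$ has total length at most $2m/\lambda$. By the Vitali covering lemma, the bad points lie in a set of measure at most $10m/\lambda$.

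Suppose that $I(t)\le m$ and that $t$ is not bad. Take $g=\lambda\min(1,(t-\Phi)_+)$. Then $1_{\{\Phi\ge t\}}\le e^{-ng}$, and
$$\mathbb Ee^{-ng(X_n)}\le e^{-\lambda n}+\int_0^\infty\lambda n\,e^{-\lambda ns}P(t-s)\,ds\le e^{-\lambda n}+2P(t)\le3P(t).$$
The claim follows from (1.5). ∎

We finish with the logarithmic efficiency considered in [6, Section 6]. For each $n$, take a chain (1.3) in a fixed space $B$, satisfying (SN) with constants independent of $n$. Assume either case (a) of Theorem 1.3 with $q>1$, or case (b) with $\Gamma=n^{o(1)}$. In the latter case put $q=2$.

Let $\bar x\in C([0,1],B)$ denote the polygonal interpolation of a path $x\in E_n$. Assume that $\bar X_n$ satisfies a large deviation principle with speed $n$ and good rate function $I$. Run the particle model with $\varepsilon=1$, and with each of $\lambda$, $L$ and $\sigma$ replaced by $l_n=\max(1,\log\log\log n)$. This tuning depends on $n$ alone.

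**Corollary 7.2.** *Under these assumptions, $\mathbb E\,\mathcal C_n\le\exp(n^{1/q+o(1)})$. Let $A$ be a Borel set such that the infima of $I$ over its interior and its closure have a common value $I_A\in(0,\infty)$. Then $\hat p_n=\gamma_n^N(\{x:\bar x\in A\})$ is an unbiased estimator of $p_n=\mathbb P(\bar X_n\in A)$, and*
$$\lim_{n\to\infty}\frac{\log\mathbb E(\hat p_n^{\,2})}{2\log p_n}=1.$$

**Proof.** Unbiasedness follows from Lemma 2.1. For large $n$, (SN) holds with $L=\sigma=l_n$, and the corresponding constant $\kappa$ is $n^{o(1)}$. Theorem 1.3 then gives the bound on the cost.

Fix $t>0$ and put $g_t=t\min(1,\operatorname{dist}(\cdot,A))$. Interpolation is an isometry. So, for large $n$, (1.5) gives
$$p_n^2\le\mathbb E(\hat p_n^{\,2})\le2\big(\mathbb Ee^{-ng_t(\bar X_n)}\big)^2.$$
By Varadhan's lemma [10, Theorem 4.3.1], $n^{-1}\log\mathbb Ee^{-ng_t(\bar X_n)}$ tends to $-\inf(I+g_t)$. Since the level sets of $I$ are compact, $\inf(I+g_t)$ increases to $I_A$ as $t\to\infty$. On the other hand, $n^{-1}\log p_n\to-I_A$. Hence $n^{-1}\log\mathbb E(\hat p_n^{\,2})\to-2I_A$. ∎
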